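\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{{\bf Proposition}}
\newtheorem{theorem}{{\bf Theorem}}
\def\R{\mathbb{R}}
\def\I#1{{\bf 1}_{#1}}
\def\OPT{\mathrm{OPT}}
\def\Ratio{\mathrm{Ratio}}
\def\bx{\bar x}
\def\ux{\underline x}
\def\cT{\mathcal{T}}
\def\aP{\mathsf{P}}
\def\aU{\mathsf{U}}
\def\aD{\mathsf{D}}

\title{How Good Can an Index Policy Be\\ for Kalman-Filter Restless Bandits?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The restless bandit for tracking scalar random walks with cheap and expensive sensors is known to be indexable. We determine how much this guarantees. With discount factor $\beta$ and horizon $H=1/(1-\beta)$, the worst-case ratio of the cost of Whittle's policy to the optimal cost is $(2+o(1))H/\ln H$. Changing the index helps, but only up to a point: the least ratio that {\it any} index achieves is $\Theta((H/\ln H)^{1/3})$. Both lower bounds need only two arms, and both upper bounds hold for any number of arms. The loss is due to priors that are wide compared with one step of the walk. Without them, Whittle's policy is within an absolute constant of optimal.
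\end{abstract}

\section{Introduction}
We consider a tracker that follows several random walks but can point its good sensor at only one of them at a time. The other walks are seen through poor sensors, or not at all. The posterior variances obey the Kalman recursion whichever walk is chosen, so this is a {\it restless bandit}~\cite{Whittle88}. The usual approach is to give each arm an {\it index}, computed from that arm alone, and to play the arm whose index is largest.

Whittle's index is only defined for {\it indexable} arms. Le Ny, Feron and Dahleh~\cite{LeNy11} proved indexability for scalar filters in continuous time. Dance and Silander~\cite{DS15} proved it in discrete time, assuming that threshold policies are optimal for a single arm, and later removed the assumption~\cite{DS19} using a verification theorem of Ni\~no-Mora. The passage to average cost is studied in~\cite{NM26}. These results show that Whittle's policy exists, but they do not bound its cost. The asymptotic optimality theorem of Weber and Weiss~\cite{Weber90} concerns finite-state arms under average cost, so it does not apply here, as noted in~\cite{DS19}, where the policy is assessed numerically.

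For other restless bandits there are results in both directions. Ortner {\it et al}~\cite{Ortner12} showed that no index policy is always optimal, by considering different pairings of three arms. Ghosh {\it et al}~\cite{Ghosh23} designed indexable finite-state arms on which Whittle's policy loses a factor of nearly $1/(1-\beta)$. Both constructions are free to choose the dynamics. On the positive side, constant factors are known for greedy maintenance scheduling~\cite{BarNoy02} and for a policy for monotone bandits based on linear programming duality~\cite{Guha10}. Kadota {\it et al}~\cite{Kadota18} bound the average cost of Whittle's policy for the age of information, which for reliable channels corresponds to a perfect expensive sensor and no cheap one. We know of no earlier worst-case analysis, from above or below, of index policies for the discounted Kalman-filter problem.

Theorem~\ref{main} gives matching bounds, both for Whittle's index and for the best possible index. We set out the model (Section~2), state and explain the theorem (Section~3), prove it (Section~4) and list what remains open (Section~5). The lower bounds come from three arms whose correct pairwise priorities form a {\it cycle}. The upper bounds come from separating the arms whose variance is mostly due to the prior from those whose variance is mostly due to the walk.

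\section{Problem and Index}
There are $N$ independent arms. Arm $i$ is a random walk with standard-normal increments and a normal prior of variance $x_{i,-1}+1$, where $x_{i,-1}\ge0$. At each time $t=0,1,\dots$ we play one arm $u_t$. Arm $i$ is observed with precision $b_i$ if it is played and with precision $a_i$ otherwise, where $0\le a_i<b_i$. Its posterior variance is
\begin{align*}
x_{i,t}=\phi_{i,\I{u_t=i}}(x_{i,t-1}),\qquad
\phi_{i,0}(x):=\frac{x+1}{a_ix+a_i+1},\qquad
\phi_{i,1}(x):=\frac{x+1}{b_ix+b_i+1}.
\end{align*}

{\bf Problem KF.} Given weights $w_i\ge0$, observation costs $h_i\ge0$ and $\beta\in(0,1)$, choose the schedule $(u_t)$ to minimise
\begin{align*}
\sum_{t=0}^\infty\beta^t\Big(h_{u_t}+\sum_{i=1}^Nw_ix_{i,t}\Big).
\end{align*}
We write $\OPT$ for the minimum, and put $H:=1/(1-\beta)$ and $L:=\ln H$.

Problem KF1 of~\cite{DS15} is the case $x_{i,-1}=0$. That paper remarks that other increment variances can be handled by rescaling. A walk with a standard-normal prior and increments of variance $q\le1$ rescales to $x_{i,-1}=1/q-1$, so Problem KF is just KF1 with slower walks allowed.

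{\bf Single-Arm Problem and Whittle Index.} We drop the subscript $i$ when discussing one arm. The single-arm problem at price $\pi$ is to choose $u_t\in\{0,1\}$ to minimise $\sum_t\beta^t(wx_t+\pi u_t)$. We use the following result of Dance and Silander~\cite{DS15,DS19}.

\medskip\noindent{\bf Indexability.} {\it There is a non-decreasing function $W:\R_+\to\R$ such that, in state $x$ and at price $\pi$, playing is optimal if and only if $\pi\le W(x)$, and not playing is optimal if and only if $\pi\ge W(x)$.}\medskip

The {\it Whittle index} is $\lambda^W:=W-h$. (In those papers the single-arm problem charges for the variance one step later, which amounts to replacing $w$ by $\beta w$. This does not change the policy when $h=0$, as in all our examples.) For a state $x$, we define the {\it passive variance} and the {\it gain} as
\begin{align*}
\bx:=\phi_0(x)\qquad\text{and}\qquad g:=\phi_0(x)-\phi_1(x).
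\end{align*}

{\bf Index Rules.} An {\it index rule} is any real function $\lambda(x;a,b,w,h,\beta)$. It need not be monotone, continuous or computable. Its policy plays the arm with the largest value, with ties going to the lowest-numbered arm. We let $\Ratio_\beta(\lambda)$ be the supremum of that policy's cost divided by $\OPT$, over all instances of Problem KF with discount factor $\beta$ and $\OPT>0$.

\section{Main Result, Key Concepts and Intuition}
Throughout, $o(1)$ refers to $\beta\to1$ and is uniform over instances. The notation $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$.

\begin{theorem}\label{main}
The following hold for Problem KF.
\begin{enumerate}
\item Whittle's index has $\Ratio_\beta(\lambda^W)=(2+o(1))\,H/\ln H$.
\item Every index rule has $\Ratio_\beta(\lambda)\ge(1-o(1))(H/\ln H)^{1/3}$. Conversely, the rule $W_R-h$, where
\begin{align}
W_R(x):=\min\big\{\min(R,1+\bx)\,W(x),\ (H/R)\,wg\big\}\label{WR}
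\end{align}
and $R=(H/\ln H)^{1/3}$, has ratio $O((H/\ln H)^{1/3})$ as $\beta\to1$.
\item If $x_{i,-1}\le1$ for all $i$, as in Problem KF1, then Whittle's policy costs at most an absolute constant times $\OPT$, for every $N$ and every $\beta\in(0,1)$.
\end{enumerate}
The lower bounds in Claims 1 and 2 hold already for $N=2$ and $h_1=h_2=0$.
\end{theorem}

The proof relies on the following concepts.

{\bf Gains.} The maps $\phi_0,\phi_1$ are increasing and $1$-Lipschitz, with values in $[\frac1{1+a},\frac1a]$ and $[\frac1{1+b},\frac1b]$ respectively, where $1/0:=\infty$. In particular, a variance rises by at most $1/(1+a)\le1$ per step. With $\delta:=b-a$ we have
\begin{align*}
g=\gamma(\bx),\qquad\text{where}\quad\gamma(\xi):=\frac{\delta\xi^2}{1+\delta\xi}.
\end{align*}
Both $\gamma(\xi)$ and $\gamma(\xi)/\xi$ are increasing, and $\gamma(2\xi)\le4\gamma(\xi)$. Along a schedule we write $\bx_t:=\phi_0(x_{t-1})$ and $g_t:=\gamma(\bx_t)$. An unplayed arm costs at least its {\it skip cost} $\sigma:=w/(1+a)$. Considering $a\le1$ and $a\ge1$ separately gives
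\begin{align}
w\min(\bx,n)\le2n\sigma\qquad\text{for $n\ge1$.}\label{skip}
\end{align}

{\bf Precisions.} Suppose the variance is $\xi$ just before the first of $k$ consecutive observations, whose precisions sum to $P$. As $\xi\mapsto1/(1/\xi+c)$ is increasing and $1$-Lipschitz, induction shows that the variance $\xi'$ just after the last of them satisfies
\begin{align}
\frac1{1/\xi+P}\le\xi'\le\frac1{1/\xi+P}+k-1.\label{sandwich}
\end{align}

{\bf Fresh and Settled Arms.} An arm is {\it fresh} at time $t$ if $\bx_t>2(t+1)$, and {\it settled} otherwise. A fresh arm behaves almost as if its walk stood still. Indeed, if it has prior precision $p:=1/(x_{-1}+1)$ and was played $n$ times before $t$, then~(\ref{sandwich}) gives
\begin{align}
\bx_t\le\frac{2}{p+a(t+1)+\delta n}.\label{fresh}
\end{align}

{\bf Intuition.} Consider three arms with almost perfect expensive sensors.
\begin{itemize}
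\item A {\it patient} arm $\aP$ has a wide prior and no cheap sensor. It costs $1$ per step until it is played once, and almost nothing afterwards.
\item An {\it urgent} arm $\aU$ has a wide prior and a cheap sensor. It costs $G/(t+1)$ at time $t$ until it is played once, and almost nothing afterwards.
\item A {\it demanding} arm $\aD$ costs at least $D$ at every step at which it is not played.
\end{itemize}
Whittle's index compares playing $\aP$ or $\aU$ now with never playing it, so their indices are about $H$ and $GL$. When these two compete, however, the loser waits only one step, at a cost of $1$ or $G$. So Whittle's policy can lose a factor $H/L$. The extra factor $2$ arises because the walk can be made to erase the benefit of playing $\aU$ after $\sqrt H$ steps, which halves its index.

Now put $R=(H/L)^{1/3}$, $G=R$ and $D=H/R$. Then $\aP$ should beat $\aD$ since $H=RD$. Also $\aD$ should beat $\aU$ since $D=RGL$, and $\aU$ should beat $\aP$ since $G=R$. No ranking respects all three preferences, and violating any of them loses a factor $R$. The rule~(\ref{WR}) shares out the unavoidable error. It divides the index of $\aP$ by $R$, multiplies that of $\aU$ by $R$, and changes that of $\aD$ by only a constant factor.

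\section{Proof of Main Result}
\subsection{Properties of the Index}
The next two propositions are proved in the supplementary material.

\begin{proposition}\label{index}
For any arm and any state $x$:
\begin{enumerate}
\item $wg\le W(x)\le Hwg$,
\item $W(x)\le4w\bx(1+g)$,
\item $W(x)\gtrsim wg\min\{H,\ \bx,\ 1/(a\bx)\}$,
\item if $1\le M\le\min\{H,\bx,\delta\bx\}$ then $W(x)\ge w\bx\,(\frac12\ln M-O(1))$,
\item if $a=1/H$ and $x\ge H$ then $W(x)\le wH(\frac12L+O(1))$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{count}
Suppose $u,v$ are single-arm schedules with the same initial state and with variances $x_t,z_t$. Then for any $\pi\ge0$,
\begin{align*}
\pi\sum_t\beta^t\,\I{u_t=1,\ W(x_{t-1})\ge\pi}\le\sum_t\beta^t(wz_t+\pi v_t).
\end{align*}
\end{proposition}

\subsection{Lower Bounds}
Let $X:=H^6$. All arms in this subsection have $b=X$ and $h=0$, so an arm that has just been played has variance at most $1/X$. Their other parameters are
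\begin{center}
\begin{tabular}{lccc}
arm & cheap precision & weight & initial state\\\hline
$\aP$ & $0$ & $1/X$ & $X-1$\\
$\aU$ & $a$ & $Ga$ & $X-1$\\
$\aD$ & $0$ & $D$ & the fixed point of $\phi_1$
\end{tabular}
\end{center}
where $1\le G,D\le H$, $a\in\{H^{-1},H^{-3}\}$ and $Ga=o(1)$.

Arm $\aP$ costs at least $1$ per step before its first play, and at most $H^2/X=o(1)$ in total from that play onwards. Consider the instance $(\aP,\aU)$. The schedule $\aU,\aP,\aU,\aU,\dots$ costs $1+o(1)$. Any schedule that starts with $\aP$ costs at least $Ga/(a+1/X)=(1-o(1))G$. Therefore
\begin{align}
\text{starting with $\aP$ in the instance $(\aP,\aU)$ costs at least $(1-o(1))\,G\cdot\OPT$.}\label{PU}
\end{align}
This remains true if the initial state of $\aP$ is raised by at most $H^2$.

\begin{proposition}\label{lowW}
$\Ratio_\beta(\lambda^W)\ge(2-o(1))H/L$.
\end{proposition}
\begin{proof}
Let $\pi$ be the initial index of $\aP$. At price $\pi$ it is optimal to wait at time $0$ and, as the state then rises, to play at time $1$. So the optimal single-arm cost is at least $1+\beta\pi$. Playing only at time $0$ costs $\pi+o(1)$. Hence $\pi\ge(1-o(1))H$.

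Fix $\epsilon\in(0,1)$ and take $a=1/H$ and $G=(2-\epsilon)H/L$. By Claim~5 of Proposition~\ref{index}, the initial index of $\aU$ is at most $(1-\epsilon/2+o(1))H$. So for large $H$ Whittle's policy starts with $\aP$, and~(\ref{PU}) applies.
\end{proof}

{\bf Remark.} The same bound holds with $n$ copies of each arm and $n$ plays per step. Thus the loss persists in the many-arm limit.

\begin{proposition}\label{lowAll}
Every index rule $\lambda$ has $\Ratio_\beta(\lambda)\ge(1-o(1))R$, where $R:=(H/L)^{1/3}$.
\end{proposition}
\begin{proof}
Take $a=H^{-3}$, $G=R$ and $D=H/R=R^2L$. Let $\lambda_\aD,\lambda_\aU$ be the values of the rule for $\aD,\aU$ in their initial states.

First run the rule on $(\aD,\aP)$. The schedule $\aP,\aD,\aD,\dots$ costs $(1+o(1))D$. If the rule does not play $\aP$ before time $H^2$, it pays at least $(1-o(1))H$ and we are done. So suppose it does. Until then $\aD$ stays in its initial state. Hence $\aP$ has a state $x'\in[X-1,X-1+H^2]$ in which its value exceeds $\lambda_\aD$.

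Next run the rule on $(\aD,\aU)$. By~(\ref{sandwich}), always playing $\aD$ costs at most
\begin{align*}
o(1)+\sum_t\beta^tGa\Big(\frac1{a(t+1)}+t\Big)\le o(1)+GL/\beta+GaH^2=(1+o(1))RL.
\end{align*}
If $\lambda_\aU>\lambda_\aD$, the rule pays at least $D=R^2L$ and we are done.

Otherwise, the value of $\aP$ in state $x'$ exceeds $\lambda_\aU$. So in the instance $(\aP,\aU)$ with $\aP$ started at $x'$, the rule plays $\aP$ first, and~(\ref{PU}) completes the proof.
\end{proof}

\subsection{Settled Arms and Fresh Arms}
We turn to the upper bounds. Fix any $R\in[1,H^{1/3}]$ and put $\theta:=H/R\ge R$. The function $W_R$ is non-decreasing. By Claim~1 of Proposition~\ref{index}, it equals $W$ when $R=1$, and in general
\begin{align}
\min(R,1+\bx)\,wg\le W_R(x)\le\min\{RW(x),\ \theta wg\}.\label{WRbounds}
\end{align}
So one analysis covers both policies. Subtracting $\min_ih_i$ from every $h_i$ leaves the policy unchanged and lowers all costs equally. We may therefore assume that $\min_ih_i=0$. We also assume $\OPT>0$, as otherwise all weights vanish and the policy is optimal.

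{\bf Definition.} Let $u$ be the schedule of the rule $W_R-h$, with variances $x_{i,t}$. The words ``played'', ``fresh'' and ``settled'' refer to $u$ unless we say otherwise. Put
\begin{align*}
I_{i,t}:=W_{R,i}(x_{i,t-1}),\qquad\Lambda_t:=\max_i(I_{i,t}-h_i)\ge0,\qquad r_t:=1+t/H.
\end{align*}
Every arm has $I_{i,t}\le\Lambda_t+h_i$, and the played arm has $I_{i,t}\ge\max(\Lambda_t,h_i)$. We often use $t+1\le Hr_t$ and $\beta^{t/4}r_t^2\lesssim1$.

Let $v$ be an optimal schedule, with variances $z_{i,t}$. Put
\begin{align*}
A:=\frac{\OPT}H,\qquad f_i:=\frac1H\sum_t\beta^t\I{v_t=i},\qquad e_i:=\sigma_i+\frac{w_i}H\sum_t\beta^tz_{i,t}.
\end{align*}

{\bf The Dominant Arm.} Let arm $1$ be an arm with the largest skip cost. (The upper bounds do not depend on how ties are broken.) As $v$ skips all arms but one at each time,
\begin{align}
\sum_{i\ge2}\sigma_i\le A\qquad\text{and}\qquad\sigma_1(1-f_1)\le A.\label{sigmas}
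\end{align}
We call arm $1$ {\it dominant} if $\sigma_1>4A$. All arms that are not dominant are {\it ordinary}. Put $\nu:=\sigma_1$ if there is a dominant arm and $\nu:=A$ otherwise. In either case
\begin{align}
\nu\ge A\qquad\text{and}\qquad\sum_{i\text{ ordinary}}\big(e_i+(\nu+h_i)f_i\big)\lesssim A.\label{budget}
\end{align}
A dominant arm has $f_1>3/4$, so $h_1\le A/f_1<\sigma_1/3$. It also has $w_1/(1+b_1)\le A<\sigma_1/4$, so $\delta_1>3(1+a_1)$ and $\delta_1\bx_{1,t}>3$. Hence at all times it satisfies
\begin{align}
g_{1,t}\ge\tfrac34\bx_{1,t},\qquad I_{1,t}\ge w_1g_{1,t}\ge\tfrac34\sigma_1,\qquad\Lambda_t\ge\tfrac12I_{1,t}.\label{dom}
\end{align}

The next proposition, proved in the supplementary material, says that a settled arm can only cost much more than it does on average under $v$ if its index is large.

\begin{proposition}\label{settled}
Suppose an arm is settled at time $t$ and let $J:=wg_t\bx_t$. Then
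\begin{align*}
a\bx_t^2\le4,\qquad J\lesssim Rr_tI_t\qquad\text{and}\qquad w\bx_t\lesssim r_te+\sqrt{efJ}.
\end{align*}
\end{proposition}

Partition the times into $\cT_o,\cT_d,\cT_f$ according to whether the played arm is settled and ordinary, settled and dominant, or fresh. The set $\cT_f$ is finite. For $t\in\cT_f$, let $\mu(t)$ be the value of $wg_t$ for the played arm, so that $\Lambda_t\le\theta\mu(t)$. Let $\mu_1\ge\mu_2\ge\cdots$ be these values in sorted order.

\begin{proposition}\label{freshplays}
For $2\le k\le|\cT_f|$ we have $\mu_k\lesssim\beta^{-k/4}\,\OPT/k^2$.
\end{proposition}
\begin{proof}
Fix an integer $0\le s\le(k-2)/4$. At least $k-s$ of the plays giving $\mu_1,\dots,\mu_k$ occur at times $\ge s$. Say a given arm receives $n$ of those plays, and that $v$ plays it $m$ times in $[0,s]$. Put $P_j:=p+a(s+1)+\delta j$. By~(\ref{fresh}), the $(j+1)$th of the $n$ plays has gain at most
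\begin{align*}
\gamma(2/P_j)\le4\gamma(1/P_j)=4(1/P_j-1/P_{j+1}).
\end{align*}
Summing over $m\le j<n$ and using~(\ref{sandwich}) gives $(n-m)\mu_k\le4w/P_m\le4wz_s$. This inequality is trivial if $n\le m$. Summing over arms,
\begin{align*}
4\sum_iw_iz_{i,s}\ge(k-2s-1)\mu_k\ge k\mu_k/2.
\end{align*}
There are at least $k/8$ choices of $s$, and each has $\beta^s\ge\beta^{k/4}$.
\end{proof}

\subsection{The Winning Index}
Gains cannot be collected faster than the walk creates variance. This limits how often $\Lambda_t$ can be large, in the spirit of the potential arguments of~\cite{BarNoy02,Kadota18}.

\begin{proposition}\label{winning}
The winning index satisfies:
\begin{enumerate}
\item $\sum_{t\in\cT_o:\,\Lambda_t\ge R\nu}\beta^tr_t\sqrt{\Lambda_t}\lesssim\OPT\sqrt{R/\nu}$,
\item $\sum_{t\notin\cT_f}\beta^tr_t\sqrt{\Lambda_t}\lesssim H\sqrt{R\nu}$,
\item if $\beta\ge\frac12$ and $t\ge1$ then $\min_{s\le t}\Lambda_s\lesssim\nu+E_t$, where
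\begin{align*}
E_t:=Rr_tA+\theta\beta^{-t/4}\,\OPT/t^2.
\end{align*}
\end{enumerate}
\end{proposition}
\begin{proof}
Fix an arm and consider the times $s\le t$ at which it is settled and played. At the first such time $s_0$ we have $\bx_{s_0}\le2(s_0+1)$, and afterwards the walk adds at most $t-s_0$ to the variance. So over these times
\begin{align}
\sum_sg_s\le2(t+1).\label{flow}
\end{align}

Multiplying the last inequality of Proposition~\ref{settled} by $g_s$ and solving for $J$ gives $J\lesssim r_seg_s+efg_s^2$. The same inequality gives $w\bx_s\lesssim r_se+J$. So by~(\ref{WRbounds}) and Claim~2 of Proposition~\ref{index},
\begin{align*}
\Lambda_s\le4R(w\bx_s+J)\lesssim Rr_se(1+g_s)+Refg_s^2.
\end{align*}
Suppose $\Lambda_s\ge\lambda>0$. According to which term on the right is larger, $\sqrt{\lambda\Lambda_s}$ is $\lesssim Rr_se(1+g_s)$ or $\lesssim g_s\sqrt{R\lambda ef}$. By~(\ref{budget}), the sum of $\sqrt{e_if_i}$ over ordinary arms is $\lesssim A/\sqrt\nu$. Thus~(\ref{flow}) gives
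\begin{align}
\sum_{s\in\cT_o:\ s\le t,\ \Lambda_s\ge\lambda}\sqrt{\lambda\Lambda_s}\lesssim(t+1)A\big(Rr_t+\sqrt{R\lambda/\nu}\big).\label{prefix}
\end{align}
We convert such prefix bounds by partial summation. If $c_s\ge0$ and $\sum_{s\le t}c_s\le(t+1)r_t$ for all $t$, then
\begin{align}
\sum_t\beta^tr_tc_t\lesssim\sum_t\beta^{t/2}c_t\le(1-\sqrt\beta)\sum_t\beta^{t/2}Hr_t^2\lesssim H.\label{abel}
\end{align}

{\it Claim 1.} Apply~(\ref{abel}) to~(\ref{prefix}) with $\lambda=R\nu$.

{\it Claim 2.} Times with $\Lambda_t<R\nu$ contribute $\lesssim H\sqrt{R\nu}$. So do the times in Claim~1, as $\OPT\le H\nu$. For $s\in\cT_d$, inequalities~(\ref{skip}) and~(\ref{dom}) give $w\bx_s\lesssim\nu(1+g_s)$. Hence $\Lambda_s\le4Rw\bx_s(1+g_s)\lesssim R\nu(1+g_s)^2$, and we apply~(\ref{flow}) and~(\ref{abel}).

{\it Claim 3.} Let $\lambda:=\min_{s\le t}\Lambda_s$, which we may assume is positive. If some $s\in\cT_d\cap[0,t]$ has $g_s<8$, then $\bx_s<11$ by~(\ref{dom}), so $\lambda\le4(1+\bx_s)w\bx_s(1+g_s)\lesssim\nu$. Otherwise~(\ref{flow}) shows that at most a quarter of the times in $[0,t]$ are in $\cT_d$. If at least a quarter are in $\cT_o$, then~(\ref{prefix}) gives $\lambda\lesssim Rr_tA+\sqrt{RA\lambda}$, so $\lambda\lesssim Rr_tA$. Failing that, at least $k:=\lfloor(t+1)/2\rfloor+1\ge2$ of them are in $\cT_f$. Then $\lambda\le\theta\mu_k$ and Proposition~\ref{freshplays} applies.
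\end{proof}

\subsection{Worst-Case Ratios}
\begin{proof}[Proof of Theorem~\ref{main}]
The lower bounds are Propositions~\ref{lowW} and~\ref{lowAll}. For the upper bounds, let $K\ge C_0R$, where $C_0$ is a sufficiently large absolute constant. We bound the observation costs, and then the terms $\beta^tw_ix_{i,t}$ in several groups. Every group but the last costs $O(K)\cdot\OPT$.

\medskip{\it Step 1: Observation costs.} Arm $i$ is only played in states where $W\ge h_i/R$. Applying Proposition~\ref{count} with $\pi=h_i/R$ and summing over arms gives $\sum_t\beta^th_{u_t}\le R\cdot\OPT$.

\medskip{\it Step 2: Terms with $x_{i,t}\le K$.} For ordinary arms these total $\lesssim K\cdot\OPT$, by~(\ref{skip}) and~(\ref{budget}). When a dominant arm is played, $x_{1,t}\le1/b_1\le2z_{1,t}$. When it is not played,~(\ref{skip}) bounds $w_1x_{1,t}$ by $2\sigma_1$ times the number of integers $0\le n<K$ with $\bx_{1,t}>n$.

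Suppose $\bx_{1,t}>n$. Then~(\ref{WRbounds}) and~(\ref{dom}) give $\Lambda_t\gtrsim\sigma_1(n+1)\min(R,n+1)$. So the arm played at time $t$ has
\begin{align*}
W\ge\Lambda_t/R\ge\pi_n:=c\,\sigma_1\min\{1,(n+1)^2/R\}
\end{align*}
for an absolute constant $c>0$. Apply Proposition~\ref{count} at price $\pi_n$ to the arms $i\ge2$. With~(\ref{sigmas}) this gives
\begin{align*}
\sigma_1\sum_t\beta^t\I{u_t\ne1,\ \bx_{1,t}>n}\le\frac{\sigma_1}{\pi_n}\OPT+\sigma_1H(1-f_1)\lesssim\Big(1+\frac R{(n+1)^2}\Big)\OPT.
\end{align*}
The sum over $n<K$ is $\lesssim K\cdot\OPT$.

\medskip{\it Step 3: Settled arms with $x_{i,t}>K$, at times $t\notin\cT_f$.} Proposition~\ref{settled} gives $J\lesssim Rr_t(\Lambda_t+h_i)\le Rr_t(\nu+h_i)(1+\Lambda_t/\nu)$. Together with~(\ref{budget}), it follows that at any time
\begin{align}
\sum_{i\text{ ordinary and settled}}w_ix_{i,t}\lesssim r_tA\sqrt R\,\big(1+\sqrt{\Lambda_t/\nu}\big).\label{ordcost}
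\end{align}
By Claim~2 of Proposition~\ref{winning}, the discounted sum over $t\notin\cT_f$ is $\lesssim R\cdot\OPT$.

A dominant arm with $x_{1,t}>K$ was not played at time $t$, so $t\in\cT_o$. It has $a_1<1$, so $\nu\le w_1\le2\nu$. By~(\ref{dom}), $\Lambda_t\ge\frac38K\nu\ge R\nu$ and
\begin{align*}
w_1x_{1,t}\lesssim\sqrt{\nu J}\lesssim\sqrt{\nu Rr_t\Lambda_t}.
\end{align*}
By Claim~1 of Proposition~\ref{winning}, these terms also total $\lesssim R\cdot\OPT$.

\medskip If every $x_{i,-1}\le1$, then $\bx_{i,t}\le t+2$ and no arm is ever fresh. So Steps 1--3 with $R=1$ and $K=C_0$ prove Claim~3 of the theorem. For the other claims, let $H$ be large and put
\begin{align*}
K:=C_0\Big(R+\frac H{R^2L^2}\Big),\qquad T:=\lceil L\rceil.
\end{align*}
Then $H^{1/4}\le K\le H$ and $\theta/R\le KL^2$.

\medskip{\it Step 4: Settled arms with $x_{i,t}>K$, at times $t\in\cT_f$.} Set aside a time $t_*$ at which $\mu(t_*)=\mu_1$. For sums over the other times in $\cT_f$, rearrangement and Proposition~\ref{freshplays} give
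\begin{align*}
\sum\beta^{t/2}\sqrt{\mu(t)}\le\sum_{k\ge2}\beta^{(k-2)/2}\sqrt{\mu_k}\lesssim L\sqrt{\OPT},\qquad\sum\beta^t\mu(t)\lesssim\OPT.
\end{align*}
As $\Lambda_t\le\theta\mu(t)$ and $R\theta=H$, inequality~(\ref{ordcost}) shows that ordinary arms contribute
\begin{align*}
\lesssim\sqrt R\,\OPT+A\sqrt{H/\nu}\,L\sqrt{\OPT}\le(\sqrt R+L)\OPT.
\end{align*}
For a dominant arm, $a\bx_t^2\le4$ and Claim~3 of Proposition~\ref{index} give $I_{1,t}\gtrsim w_1x_{1,t}\min(\theta,RK)$. So by~(\ref{dom}),
\begin{align*}
w_1x_{1,t}\lesssim\frac{\theta\mu(t)}{\min(\theta,RK)}\le L^2\mu(t).
\end{align*}
These terms contribute $\lesssim L^2\,\OPT$.

\medskip{\it Step 5: Fresh arms with $x_{i,t}>K$, at times $t\ge T$.} We compare with the optimal schedule at an earlier time, a device familiar from the analysis of greedy min-sum set cover~\cite{FLT04}. Let $t':=\lfloor t/K\rfloor$ and suppose $v$ plays the arm $n=n_i(t)$ times in $[0,t']$. By~(\ref{sandwich}) and~(\ref{fresh}), $1/z_{t'}\le2/\bx_t+\delta n$. If $\bx_t>4z_{t'}$, then $n\delta\bx_t>2$, so $n\ge1$ and $ng_t\ge\bx_t/2$. Hence in all cases
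\begin{align}
x_t\le4z_{t'}+2ng_t.\label{earlier}
\end{align}
Each $t'$ arises from at most $K+1$ times $t\ge t'$. So the first term contributes $\lesssim K\cdot\OPT$.

For the second term, put $\xi:=\bx_t/2$. Then $\xi>t+1$, $\xi\ge R$ and, by~(\ref{fresh}), $1/(a\xi)\ge t+1$. Also $\bx_s\ge\bx_t-t\ge\xi$ for every $s\le t$. Since $1<\xi<\bx_t$, some state has passive variance $\xi$. Apply Claim~3 of Proposition~\ref{index} to that state. As $W_R$ is non-decreasing and $\gamma(\xi)\ge g_t/4$, we get
\begin{align*}
I_s\gtrsim wg_t\tau_t\quad\text{for all $s\le t$,}\qquad\text{where }\tau_t:=\min\{\theta,R(t+1)\}.
\end{align*}
So Claim~3 of Proposition~\ref{winning} gives $wg_t\tau_t\lesssim\nu+h+E_t$. For a dominant arm, the left side is at least $\frac34C_0\nu$ while $h\le\nu$, so for $C_0$ large enough we may drop $\nu+h$. Thus the second term of~(\ref{earlier}) contributes at most a constant times
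\begin{align}
\sum_{i\text{ ordinary}}(\nu+h_i)\sum_t\frac{\beta^tn_i(t)}{\tau_t}\ +\ \sum_{t\ge T}\beta^t\Big(\frac tK+1\Big)\frac{E_t}{\tau_t}.\label{twosums}
\end{align}
As $\tau_t$ is non-decreasing and $t'\le t$,
\begin{align*}
\sum_t\frac{\beta^tn_i(t)}{\tau_t}\le\sum_s\beta^s\I{v_s=i}\sum_{j\ge0}\frac{\beta^j}{\tau_j}\lesssim Hf_i(R+L).
\end{align*}
So the first sum in~(\ref{twosums}) is $\lesssim(R+L)\OPT$ by~(\ref{budget}). In the second sum we use $1/\tau_t\le1/\theta+1/(Rt)$. The two parts of $E_t$ then give
\begin{align*}
RA\sum_{t\ge T}\beta^tr_t\Big(\frac tK+1\Big)\Big(\frac1\theta+\frac1{Rt}\Big)&\lesssim A\Big(\frac{HR^2}K+R^2+\frac HK+L\Big),\\
\OPT\sum_{t\ge T}\beta^{3t/4}\Big(\frac1{Kt}+\frac1{t^2}\Big)\Big(1+\frac\theta{Rt}\Big)&\lesssim\OPT\Big(L+\frac\theta{RKT}+\frac\theta{RT^2}\Big).
\end{align*}
Both are $\lesssim K\cdot\OPT$.

We can now deal with $t_*$. A settled arm with $x_{i,t_*}>K$ forces $t_*+1>K/2$, so $t_*-1\ge T$, and it has $x_{i,t_*}\le2x_{i,t_*-1}$. All terms at time $t_*-1$ are covered by Steps 2--5. So the terms set aside also cost $O(K)\cdot\OPT$.

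\medskip{\it Step 6: Times $t<T$.} An arm $j\ne v_0$ has $z_{j,0}=\bx_{j,0}\ge1/(1+a_j)$, so
\begin{align}
\bx_{j,t}\le(t+1)z_{j,0}.\label{others}
\end{align}
These arms therefore contribute at most $T^2\,\OPT$.

It remains to consider arm $v_0$, whose subscript we omit. Call $t<T$ {\it costly} if $x_t>K$ and $x_t>(K/L)z_0$. The other times are covered by Step~2 or contribute at most $T(K/L)\OPT\lesssim K\cdot\OPT$.

At a costly time, $\bx_0\ge x_t-t\ge x_t/2$. As $1/z_0=1/\bx_0+\delta$, this gives $\delta x_t\ge K/L-2$. A play would leave $\delta x_t<1$, so the arm is not played and $x_t=\bx_t$. Apply Claim~4 of Proposition~\ref{index} with $M=K/L-2$. Since $\bx_t\ge R$, $g_t\ge\bx_t/2$ and $\theta/R\ge H^{1/3}$, definition~(\ref{WR}) gives
\begin{align}
I_t\ge(\tfrac12-o(1))\,R\,wx_t\ln K.\label{loggain}
\end{align}
Some other arm $j$ is played at this time, and $I_t\le I_{j,t}+h\le I_{j,t}+\OPT$. If $\bx_{j,t}\le T^2$, then Claim~2 of Proposition~\ref{index}, (\ref{WR}) and~(\ref{others}) give $I_{j,t}\lesssim T^5\,\OPT$. Otherwise we use $I_{j,t}\le\theta w_jg_{j,t}$. In that case $z_{j,0}\ge T^2-T$, so the gains of all plays of arm $j$ before time $T$ total at most $z_{j,0}+T=(1+o(1))z_{j,0}$. As $\sum_jw_jz_{j,0}\le\OPT$, we get
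\begin{align*}
\sum_{t\text{ costly}}I_t\le\big((1+o(1))\theta+O(T^6)\big)\OPT=(1+o(1))\,\theta\,\OPT.
\end{align*}

Combining this with~(\ref{loggain}) and the previous steps,
\begin{align*}
\Ratio_\beta(W_R-h)\le(2+o(1))\frac H{R^2\ln K}+O(K).
\end{align*}
For $R=1$ we have $K=\Theta(H/L^2)$, which gives Claim~1. For $R=(H/L)^{1/3}$ we have $K=\Theta(R)$, which gives Claim~2.
\end{proof}

\section{Further Work}
We have not determined the best constants in Claims~2 and~3. The cycle in Proposition~\ref{lowAll} applies to deterministic rules that see only an arm's parameters and current variance. It would be useful to know how much is gained by randomising the index, or by letting it depend on the elapsed time. Finally, our upper bounds use the fact that at most one arm is dominant, so they do not cover several plays per step.

\section{Supplementary Material: Introduction}
Three single-arm results remain to be proved:
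\begin{itemize}
\item Proposition~\ref{index}, which estimates the Whittle index,
\item Proposition~\ref{count}, which counts plays made at a high index,
\item and Proposition~\ref{settled}, which bounds the variance of a settled arm.
\end{itemize}

\section{Estimates of the Index}
\begin{proof}[Proof of Proposition~\ref{index}]
As $W$ is proportional to $w$, take $w=1$. Fix $x$, and put $\ux:=\phi_1(x)$ and $\pi:=W(x)$. Define
\begin{align*}
U(\xi):=\min_{u_1,u_2,\dots}\Big(\sum_{j\ge0}\beta^j\xi_j+\pi\sum_{j\ge1}\beta^ju_j\Big),\qquad\xi_0:=\xi,\quad\xi_j:=\phi_{u_j}(\xi_{j-1}).
\end{align*}
Indexability gives $W(x)=U(\bx)-U(\ux)$. It also shows that the minimum is attained by the {\it threshold schedule} $u_j=\I{\xi_{j-1}>x}$.

Take $\xi\ge\xi'>0$ and drive both orbits by one schedule. Then $d_j:=\xi_j-\xi'_j$ lies in $[0,d_0]$. The difference $U(\xi)-U(\xi')$ is at least $\sum_j\beta^jd_j$ if we use the threshold schedule of $\xi$, and at most that sum if we use the threshold schedule of $\xi'$. In particular, $U$ is increasing. Direct calculation gives
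\begin{align}
d_{j+1}=d_j\frac{\xi_{j+1}\xi'_{j+1}}{(\xi_j+1)(\xi'_j+1)},\qquad\text{so that}\qquad\frac{d_{j+1}}{\xi_{j+1}}\le\frac{d_j}{\xi_j}\cdot\frac{\xi_j}{\xi_j+1}.\label{contract}
\end{align}
Hence, if $\xi_j\le Y$ for all $j\ge n$, then
\begin{align}
\sum_{j\ge n}d_j\le\frac{d_n}{\xi_n}\,Y(Y+1).\label{tail}
\end{align}
Below, $\xi=\bx$ and $\xi'=\ux$ unless stated otherwise.

\medskip{\it Claim 1.} This follows from $0\le d_j\le d_0=g$.

\medskip{\it Claim 2.} Let $y_1$ be the fixed point of $\phi_1$, so $by_1(y_1+1)=1$. Under the threshold schedule of $\ux$, induction gives $\xi'_j\le\max(\bx,y_1)$. So~(\ref{tail}) holds with $n=0$ and $Y=2\max(\bx,y_1)$. If $\bx\ge y_1$, it gives $W(x)\le2g(2\bx+1)\le4\bx(1+g)$. Otherwise $g/\bx\le b\bx$ gives $W(x)\le4b\bx y_1(y_1+1)=4\bx$.

\medskip{\it Claim 3.} Let $M:=\min\{H,\bx,1/(a\bx)\}$. By Claim~1 we may assume $M\ge8$. As $\beta^j\ge7/8$ for $j\le M/8$, it suffices to show that $d_j\gtrsim g$ for these $j$, under the threshold schedule of some $\xi\in[\ux,\bx]$.

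Say $\delta\bx\ge1$, so $\ux\le\bx/2$. Take $\xi=3\bx/4$. For $j\le M/8$ we have $\xi_j\le\xi+j\le\bx-1\le x$. So these steps are passive, and~(\ref{contract}) gives $d_{j+1}\ge d_j(1+a\bx)^{-2}$. Thus $d_j\ge\exp(-1/4)\,\bx/4\gtrsim g$.

Now say $\delta\bx<1$, so $\ux>\bx/2$. Take $\xi=\bx$, and put $p_j:=1/\xi_j$ and $p'_j:=1/\xi'_j$. An active step starts above $x$, so it leaves $p_{j+1}\le2/\bx$. A passive step gives $p_{j+1}\le p_j+a$. Hence $p_j\le3/\bx$ for $j\le M$. Furthermore,
\begin{align*}
p'_0-p_0=\delta,\qquad p'_{j+1}-p_{j+1}=\frac{p'_j-p_j}{(1+p_j)(1+p'_j)}.
\end{align*}
So for $j\le M$ we have $p'_j\le p_j+\delta\le4/\bx$ and $p'_j-p_j\ge\delta\exp(-7)$. Thus $d_j=(p'_j-p_j)/(p_jp'_j)\gtrsim\delta\bx^2\ge g$.

\medskip{\it Claim 4.} If $\bx>x$, then $a=1/\bx-1/(x+1)<1/\bx^2$. As $g\ge\bx/2$, Claim~3 gives $W(x)\gtrsim\bx M$, which suffices. If $\bx\le x$, then $\phi_0$ maps $[0,x]$ into itself. So both threshold schedules are passive forever, and $W(x)=\sum_j\beta^jd_j$. Since $a\le1/\bx$, we have $\xi_j\ge\bx/(j+1)$. Also $\xi'_j\le1/\delta+j$. With $n:=\lfloor\sqrt M\rfloor$ it follows that
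\begin{align*}
W(x)\ge\bx\sum_{j<n}\frac{1-j/H}{j+1}-\frac n\delta-n^2\ge\bx\,(\tfrac12\ln M-3).
\end{align*}

\medskip{\it Claim 5.} Here $\bx\le H\le x$, so both schedules are again passive, and $\xi_j$ is non-increasing. By~(\ref{sandwich}), $d_j\le\xi_j\le H/(j+1)+j$. With $n:=\lceil\sqrt H\rceil$ this gives $\sum_{j<n}d_j\le H(\frac12L+O(1))$ and $\xi_n\le3\sqrt H$. Finally,~(\ref{tail}) gives $\sum_{j\ge n}d_j=O(H)$.
\end{proof}

\section{Counting Plays}
\begin{proof}[Proof of Proposition~\ref{count}]
Form $u'$ from $u$ by deleting the plays made in states with $W<\pi$. Deleting plays only raises variances, so every play of $u'$ is made in a state with $W\ge\pi$. Let $u^*$ play exactly when $W\ge\pi$. This schedule is optimal at price $\pi$.

We show that no prefix of $u'$ has more plays than the corresponding prefix of $u^*$. Suppose this first fails at time $t$. Then $u'_t=1$, $u^*_t=0$, and the two schedules make equally many plays before $t$, with the $k$th play of $u'$ no earlier than the $k$th play of $u^*$. So $u'_0\cdots u'_{t-1}$ is obtained from $u^*_0\cdots u^*_{t-1}$ by replacing factors $10$ with $01$. Each replacement lowers the final variance, because $\phi_1(\phi_0(x))<\phi_0(\phi_1(x))$ for all $x\ge0$ (Lemma~8 in the supplementary material of~\cite{DS15}). Thus at time $t$ the state under $u^*$ is at least the state under $u'$. So $u^*_t=1$, which is a contradiction.

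As $\beta^t$ is decreasing, partial summation gives $\pi\sum_t\beta^tu'_t\le\pi\sum_t\beta^tu^*_t$. The right side is at most the optimal single-arm cost, which is at most the cost of $v$.
\end{proof}

\section{Settled Arms}
\begin{proof}[Proof of Proposition~\ref{settled}]
Write $\bx,g$ for $\bx_t,g_t$. Since $k:=\lceil\bx/2\rceil\le t+1$, we may apply~(\ref{sandwich}) to the last $k$ observations. This gives $\bx\le1/(ak)+k-1\le2/(a\bx)+\bx/2$, so $a\bx^2\le4$.

Claim~3 of Proposition~\ref{index} now gives $I_t\gtrsim wg\min(\theta,\bx)$. As $\bx\le2Hr_t=2R\theta r_t$, we get $J\lesssim Rr_tI_t$.

It remains to bound $w\bx$. If $a\ge1$, then $w\bx\le2\sigma\le2e$. So assume $a<1$ and put
\begin{align*}
y:=\frac4H\sum_s\beta^s(z_s+1),\qquad\text{so that $y\ge4$ and $wy\le8e$.}
\end{align*}
If $ay^2>1/4$, then $\bx\le2/\sqrt a<4y$. If $y>H/4$, then $\bx\le2Hr_t<8r_ty$. In these cases, and also if $\bx\le y$, we have $w\bx\lesssim r_te$. So assume that $ay^2\le1/4$, $y\le H/4$ and $\bx>y$.

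Let $F_s:=\min(z_s,y)$, and let $v_s\in\{0,1\}$ indicate whether $v$ plays this arm. A cheap observation lowers a variance of at most $y$ by at most $ay^2$. A play lowers it by at most a further $\gamma(y)$. Applying this to the variance $\min(z_{s-1}+1,y)$ and using monotonicity,
\begin{align*}
F_s-F_{s-1}\ge\I{z_{s-1}+1\le y}-ay^2-v_s\gamma(y).
\end{align*}
Multiply by $\beta^s/H$ and sum over $s\ge1$. The left side is at most $\beta y/H\le\beta/4$. By Markov's inequality, the right side is at least $\frac34\beta-\frac14\beta-f\gamma(y)$. As $H\ge4y\ge16$, we obtain $f\gamma(y)\ge\beta/4\ge1/5$.

Finally, $g/\bx\ge\gamma(y)/y\ge1/(5fy)$. Therefore $(w\bx)^2\le5f\,wy\,J\le40efJ$.
\end{proof}

\end{document}
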